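# Rounding Spectral Clustering by Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering relaxes the minimum normalized cut problem to an eigenvalue problem and then rounds the eigenvectors to a partition. Bach and Jordan round to the partition whose subspace is closest to the eigensubspace in Frobenius norm. We ask which notions of closeness guarantee a good cut, in the sense of a Cheeger inequality that does not depend on the number of points. Maximizing the product of the cosines of the principal angles does. On every weighted graph, the resulting $R$-way partition has normalized cut at most $\sqrt{2R(R-1)S}$, where $S$ is the relaxed optimum. Given exact eigenvectors, a local search attains this bound up to any additive error $\delta$, in time polynomial in the number of points and $1/\delta$. For each $R\ge3$, we characterize exactly the twice continuously differentiable additive functions of the cosines, with negative derivative, that give such an inequality. All are within constant factors of minus the logarithm of that product. For the others, and for every unitarily invariant norm of the difference of projectors, there are graphs on which $S$ tends to zero while the cut of every minimizer stays bounded away from zero.

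## 1 Introduction

The eigenvectors of a similarity matrix solve a relaxation of the normalized cut problem [1], and they must be rounded before they define clusters. Bach and Jordan [2] associate a subspace with each partition and select the one nearest to the eigensubspace. With the Frobenius norm between projectors, this is a weighted $K$-means problem. Other authors have used a Procrustes criterion [3] or the spectral norm [4], and many more distances between subspaces are available [5]. In this paper we ask whether the choice matters for the quantity that was to be minimized, the normalized cut.

Earlier guarantees for $K$-means rounding assume that the $(R+1)$-st Laplacian eigenvalue is large compared with the value of the best $R$-way cut [6, 7]. Higher-order Cheeger inequalities need no such assumption, but they are proved with specially designed randomized roundings. Lee, Oveis Gharan and Trevisan [8] obtained the first of these and left the analysis of $K$-means open, and Li [9] recently found the optimal one for $R$ disjoint sets. We know of no earlier comparison of subspace distances by the cuts that their minimizers produce.

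The choice turns out to be decisive once $R\ge3$. The Frobenius, Procrustes, geodesic and spectral distances all admit graphs on which the nearest partition is a bad cut although very good cuts exist. The Fubini–Study, Binet–Cauchy and Martin distances do not. These three are functions of a single determinant, which gives what we call the *volume cost*. Determinants have been used before to select rows of a matrix [10], to pick cluster representatives by pivoting [11], and as a clustering objective with a different weighting of cluster sizes [12]. What is new here is the Cheeger inequality for the volume cost, and the fact that it is essentially the only additive cost that has one.

Section 2 defines the cost functions. In Section 3 we prove the inequality for the volume cost and give an algorithm. Section 4 reduces the search for counterexamples to small finite models, which Section 5 uses to classify the costs. Section 6 shows that the volume cost can also be used to learn the similarity matrix.

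## 2 Normalized cuts and subspace distances

### 2.1 The relaxation

Let $W$ be a symmetric nonnegative $P\times P$ matrix, possibly with nonzero diagonal, whose row sums $d_p$ are positive. Put $D=\operatorname{diag}(d)$, $L=D-W$ and $\eta=\max d_p/\min d_p$. A partition $e$ has $R\ge2$ nonempty clusters $A_r$, with indicators $e_r$ and volumes $n_r=e_r^\top De_r$. Its normalized cut is
$$C(e,W)=\sum_r\frac{e_r^\top Le_r}{n_r}=\sum_{r<r'}N_{rr'},\qquad N_{rr'}=\Big(\frac1{n_r}+\frac1{n_{r'}}\Big)\sum_{p\in A_r,\,q\in A_{r'}}W_{pq}.$$
The $r$-th term of the first sum is the *conductance* of $A_r$.

Let $0=\lambda_1\le\dots\le\lambda_P$ be the eigenvalues of $D^{-1/2}LD^{-1/2}$. Let $U$ contain orthonormal eigenvectors for the first $R$, the first being proportional to $D^{1/2}\mathbf 1$. Ties may be broken arbitrarily. The relaxed optimum is $S=\lambda_1+\dots+\lambda_R$, and $C(e,W)\ge S$ for every $e$ [2].

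### 2.2 Cost functions

Let $\Pi_0$ be the orthogonal projector on the span of the vectors $D^{1/2}e_r$. This span and the range of $U$ both contain $D^{1/2}\mathbf 1$, which leaves $k=R-1$ principal angles between them. We denote their cosines by $s_1\ge\dots\ge s_k$.

Let $X$ consist of the last $k$ columns of $D^{-1/2}U$, with rows $x_p$. Let $Z$ be a $D$-orthonormal basis of the vectors that are constant on clusters and $D$-orthogonal to $\mathbf 1$. The cosines are the singular values of the $k\times k$ matrix $G=X^\top DZ$. Moreover,
$$GG^\top=\sum_r n_r\mu_r\mu_r^\top, \tag{1}$$
where $\mu_r$ is the $d$-weighted mean of the $x_p$ in $A_r$.

A *cost* is a symmetric continuous function of the cosines, from $[0,1]^k$ to $(-\infty,\infty]$, that is nonincreasing in each. The *additive* costs are
$$J_h(W,e)=\sum_{i=1}^k\big(h(1)-h(s_i)\big)$$
for increasing $h$, with $h(0)$ defined as a limit. The cost $J=\frac12\|UU^\top-\Pi_0\|_F^2$ of [2] has $h(s)=s^2$. The volume cost has $h(s)=2\log s$:
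$$J_{\rm vol}(W,e)=-\log\det(U^\top\Pi_0U).$$

Fix $R$. We call a cost *safe* if there is a constant $\Gamma$ such that, for every $W$ of every size, all its minimizers satisfy $C(e,W)\le\Gamma\sqrt S$. We call it *unsafe* if there are $c>0$ and a sequence of matrices $W$, with $\eta\le2$ and $\lambda_R<\lambda_{R+1}$, along which $S\to0$ while all minimizers satisfy $C(e,W)\ge c$. An unsafe cost admits no bound that depends only on $R$ and $S$ and vanishes with $S$.

## 3 Minimizing the volume cost

### 3.1 Two clusters at a time

The following lemma applies to a pair of clusters the concavity argument of Lovász and Simonovits [13], with the square-root profile used for sharp two-way Cheeger inequalities by Montenegro [14]. An *initial segment* for $f$ consists of the first few points when they are sorted by decreasing $f$.

**Lemma 1** *Let $A,A'$ be two clusters, with volumes $a,a'$, and let $N$ be their term in the normalized cut. Let $f$ satisfy $\sum_Ad_pf_p=1$ and $\sum_{A'}d_pf_p=-1$. Suppose that every initial segment $T$ of $A\cup A'$, of volume $t$, satisfies*
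$$\sum_{p\in T}d_pf_p\le(1+\varepsilon)\sqrt{\frac{t(a+a'-t)}{aa'}}. \tag{2}$$
*Then $F:=\sum_{p\in A,\,q\in A'}W_{pq}(f_p-f_q)\ge N^2/4-2\varepsilon$.*

**Proof** Among weights $u_p\in[0,1]$ on $A\cup A'$ with $\sum d_pu_p=t$, the maximum of $\sum d_pu_pf_p$ interpolates linearly between initial segments. The right side of (2) is concave in $t$, so it bounds this maximum.

Let $c$ be the total weight between $A$ and $A'$. For $p\in A\cup A'$, let $\alpha_p$ be the fraction of $d_p$ that goes to the other cluster. Apply the bound to $u=1-\alpha$ on $A$ and $u=0$ on $A'$, for which $t=a-c$. Apply it again to $u=1$ on $A$ and $u=\alpha$ on $A'$, for which $t=a+c$. Adding, with $x=c/a$ and $y=c/a'$, gives
$$2-F\le(1+\varepsilon)\Big(\sqrt{(1-x)(1+y)}+\sqrt{(1-y)(1+x)}\Big).$$
Since $N=x+y$, the Cauchy–Schwarz inequality bounds the sum of square roots by $\sqrt{4-N^2}\le2-N^2/4$. ∎

### 3.2 A Cheeger inequality

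Let $\bar x_p\in\mathbb R^R$ be the rows of $\bar X=D^{-1/2}U$, and let $K$ be the matrix with columns $K_r=\sum_{p\in A_r}d_p\bar x_p$. Then
$$s_1\cdots s_k=|\det K|\big/\textstyle\prod_r\sqrt{n_r}.$$
When $K$ is invertible, define $g_r(p)=(K^{-1}\bar x_p)_r$. These functions drive the algorithm in Figure 1.

> **Input:** similarity matrix $W$, number of clusters $R$, tolerance $\varepsilon>0$.
>
> 1. Compute $U$.
> 2. Choose $k$ rows of $D^{1/2}X$ in turn, each farthest from the span of the previous ones. Make these $k$ points singletons, and put all other points in one cluster.
> 3. For each pair $r<r'$, sort $A_r\cup A_{r'}$ by decreasing $g_r-g_{r'}$. If replacing the pair by an initial segment and its complement multiplies $s_1\cdots s_k$ by more than $1+\varepsilon$, do so and repeat step 3.
>
> **Output:** the partition.

Figure 1: Rounding by volume.

**Theorem 1** *For every $W$, every minimizer $e$ of $J_{\rm vol}(W,\cdot)$ satisfies*
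$$\sum_{r<r'}N_{rr'}^2\le4S. \tag{3}$$
*Consequently $C(e,W)\le\sqrt{2R(R-1)S}$, and each cluster has conductance at most $2\sqrt{(R-1)S}$. The algorithm of Figure 1 makes at most $k\log P/(2\log(1+\varepsilon))$ replacements, and its output satisfies the same bounds with $S+\varepsilon R^2$ in place of $S$.*

**Proof** The matrix $D^{1/2}X$ has orthonormal columns. At each choice in step 2, the squared distances of its rows from the current span therefore sum to at least one. The chosen rows form a matrix $Q$ with $\det^2Q\ge P^{-k}$. Replacing the column of the large cluster by the sum of all columns of $K$ shows that the initial partition has
$$(s_1\cdots s_k)^2=\det{}^2Q\cdot\textstyle\sum_pd_p/n_R\ge P^{-k},$$
where $n_R$ is the volume of that cluster. The product never exceeds one, which bounds the number of replacements. It also follows that $K$ is invertible for a minimizer.

Let $e$ be the output, or a minimizer, in which case we take $\varepsilon=0$. Fix $r<r'$ and put $f=g_r-g_{r'}$. By the definition of $K$, the sum of $d_pf_p$ is $1$ on $A_r$ and $-1$ on $A_{r'}$. Replacing the pair by $T$ and its complement adds a vector to column $r$ of $K$ and subtracts it from column $r'$. By the matrix determinant lemma, this multiplies $\det K$ by
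$$1+\Big(\sum_{T}d_pf_p-\sum_{A_r}d_pf_p\Big)=\sum_Td_pf_p.$$
Since no initial segment improves the product by more than $1+\varepsilon$, condition (2) holds. Lemma 1 gives $F_{rr'}\ge N_{rr'}^2/4-2\varepsilon$.

We now sum over pairs. An edge from $p\in A_r$ to $q\in A_{r'}$ contributes $W_{pq}\,(g_r(p)-g_r(q)+g_{r'}(q)-g_{r'}(p))$. Put $E=(e_1,\dots,e_R)$ and $\bar\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_R)$. The eigenvector equation $L\bar X=D\bar X\bar\Lambda$ gives
$$\sum_{r<r'}F_{rr'}=\sum_re_r^\top Lg_r=\operatorname{tr}(E^\top L\bar XK^{-\top})=\operatorname{tr}(K^\top\bar\Lambda K^{-\top})=S.$$
Hence $\sum N_{rr'}^2\le4(S+\varepsilon R^2)$. The other two bounds follow from Cauchy–Schwarz, since the conductance of $A_r$ is at most $\sum_{r'\ne r}N_{rr'}$. ∎

In particular, every graph has a partition whose clusters all have conductance at most $2(R-1)\sqrt{\lambda_R}$. The bound for partitions in [8] is $O(R^3\sqrt{\lambda_R})$. Adding the leftover points to the largest of Li's sets [9] gives $O(R\sqrt{\lambda_R\log R})$. That construction has the same order of total normalized cut, which is better than our bound on $C$ when $R$ is large and $S$ is of order $R\lambda_R$.

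The constant in (3) is best possible, already for $R=2$. Take a path on four points with degrees $(1,w,w,1)$, loops at the ends, and
$$W_{12}=W_{34}=\frac{\lambda}{1-w/2},\qquad W_{23}=\frac{\lambda(1+w^2/2)}{w}.$$
Choose $\lambda$ so that $W_{12}+W_{23}=w$. Then $\lambda\sim w^2$ as $w\to0$, and $f=(1,w/2,-w/2,-1)$ solves $Lf=\lambda Df$. The other nonzero eigenvalues are $(1+1/w)W_{12}$ and a number at least $1-\lambda$, so $S=\lambda$. With a single angle, minimizers are threshold cuts of $f$. The middle one wins because $(1+w^2/2)^2(1+2w)>(1+w)^2$, and it has $N_{12}\sim2w$.

## 4 Finite models

When $R=2$, all strictly monotone costs have the same minimizers, so Theorem 1 covers them all. From now on $R\ge3$.

A *model* is a finite family of atoms $\alpha$, with masses $m_\alpha>0$ and positions $\xi_\alpha\in\mathbb R^k$, such that
$$\sum_\alpha m_\alpha\xi_\alpha=0,\qquad \Sigma:=\sum_\alpha m_\alpha\xi_\alpha\xi_\alpha^\top\preceq I.$$
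A *fractional partition* $\pi$ gives mass $\pi_{\alpha r}\ge0$ of each atom to each of $R$ clusters, some of which may be empty. It is *integral* if it splits no atom. Let $B(\pi)$ be the right side of (1) for these clusters. The cosines of $\pi$ are the square roots of the eigenvalues of $B(\pi)$, so every cost is defined and continuous on the compact set of fractional partitions. The matrix $\Sigma-B(\pi)\succeq0$ is the within-cluster scatter. A *bridge* is an atom of mass $\tau\le1$ at the midpoint of two atoms of mass one.

An actual spectral embedding has $\Sigma=I$. The next lemma shows that the missing variance can be supplied by points that no partition is able to exploit.

**Lemma 2** *A cost is unsafe in each of the following cases.*

*(a) Some model has no optimal fractional partition that is integral.*

*(b) For arbitrarily small $\tau$, there is a model of total mass at most $R+1$, with a bridge of mass $\tau$, in which every optimal fractional partition has a cluster of mass at most $2\tau$ containing at least half of the bridge.*

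**Proof** Fix a model of total mass $m$ and a large integer $j$.

*The points.* Write $I-\Sigma=\sum_{i\le k}w_iw_i^\top$ with $\|w_i\|\le1$. For each $i$ and each $j<\ell\le2j$, add two *dust* atoms of mass $4^{-\ell}$ at $\pm2^\ell w_i/\sqrt{2j}$. The mean stays zero and the second moment becomes $I$. Cut every atom into equal points with masses $d_p\in[16^{-j},2\cdot16^{-j})$, so that $\eta\le2$. Let $X$ list their positions. The total mass $\bar m$ is at most $2m$ for large $j$.

The dust has total mass $\delta_j\to0$, and its mass at distance greater than $u$ from the origin is at most $2k/(ju^2)$. A set $T$ of dust points of mass $t$ therefore satisfies
$$\sum_Td_p\|x_p\|\le\int_0^\infty\min\Big(t,\frac{2k}{ju^2}\Big)du=2\sqrt{2kt/j}.$$
So the dust in a cluster changes $\sqrt{n_r}\,\mu_r$ by at most $2\sqrt{2k/j}+\sqrt{\delta_j}\max\|\xi_\alpha\|$. The cosines of a partition of the points and those of the fractional partition it induces thus differ by $o(1)$, uniformly as $j\to\infty$. Every fractional partition is a limit of induced ones. Hence every limit of fractional partitions induced by minimizers is optimal for the model.

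*The similarity matrix.* Let $0<\lambda\le1/4$. Choose $t\in(0,1)$ with $t|\langle x_p,x_q\rangle|\le1/(2\bar m)$ for all $p,q$, and put
$$L_0=\lambda\big(D-dd^\top/\bar m-tDXX^\top D\big).$$
Its off-diagonal entries are at most $-\lambda d_pd_q/(4m)$. Write $\bar f_\alpha$ for the mean of $f$ on atom $\alpha$, and let $L_1$ be the matrix of the quadratic form
$$\tfrac12\sum_\alpha\sum_{p\in\alpha}d_p(f_p-\bar f_\alpha)^2.$$
In case (a), put $L_2=0$. In case (b), where the bridge $\omega$ lies between $\alpha$ and $\beta$, take $\lambda=\tau m/4$ and let $L_2$ be the matrix of
$$\tfrac\tau4\Big(\bar f_\omega-\tfrac12(\bar f_\alpha+\bar f_\beta)\Big)^2.$$
Set $L=L_0+L_1+L_2$ and $W=D-L$.

The positive off-diagonal entries of $L_2$ are $d_pd_q/(4\tau)$ inside $\omega$ and $\tau d_pd_q/16$ inside $\alpha\cup\beta$. Those within one atom are offset by $L_1$, and those between $\alpha$ and $\beta$ by $L_0$. Also $L_{pp}\le(\lambda+\frac12+\frac14)d_p\le d_p$. So $W$ is nonnegative, with row sums $d_p$, and
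$$W_{pq}\ge\frac{d_pd_q}{4m_\gamma}\ \text{ for distinct }p,q\text{ in an atom }\gamma,\qquad W_{pq}\ge\frac{d_pd_q}8\ \text{ for }p\in\omega,\ q\in\alpha. \tag{4}$$

Relative to $D$, the matrix $L_0$ has eigenvalue $0$ on $\mathbf 1$, eigenvalue $\lambda(1-t)$ on the columns of $X$, and eigenvalue $\lambda$ on their orthogonal complement. The matrices $L_1$ and $L_2$ are positive semidefinite and annihilate $\mathbf 1$ and $X$. Hence $X$ is the spectral embedding of $W$, with $\lambda_R<\lambda\le\lambda_{R+1}$ and $S\le R\lambda$.

*The cuts.* In case (a), (4) gives
$$C(e,W)\ge\frac1{2m}\sum_{\alpha,r}\frac{\pi_{\alpha r}(m_\alpha-\pi_{\alpha r})}{4m_\alpha}.$$
On the compact set of optimal fractional partitions, the right side has a positive minimum $c$ that does not depend on $\lambda$. For each $\lambda$, all minimizers have $C\ge c/2$ once $j$ is large. Now let $\lambda\to0$.

In case (b), take $\tau\le1/4$. In any limit of minimizers, (4) gives the small cluster a conductance of at least $(\tau/2)(1-2\tau)/(16\tau)\ge1/64$. So all minimizers have $C\ge1/100$ once $j$ is large. Now let $\tau\to0$. ∎

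## 5 Classification of the cost functions

### 5.1 Additive costs

Let $h$ be $C^2$ on $(0,1]$ with $h'>0$, and define
$$\varphi(s)=sh'(s),\qquad \Psi(G)=\sum_ih(s_i(G)).$$
Minimizing $J_h$ is the same as maximizing $\Psi$. After a $C^2$ extension of $h$ beyond $1$, the function $\Psi$ is $C^2$ near every invertible contraction [15]. Its gradient has the singular vectors of $G$ and singular values $h'(s_i)$.

Moving points between two clusters changes $G$ by a matrix of rank one. This suggests the following condition, a weak form of the rank-one convexity studied in the calculus of variations [16].

**(Q)** *On every segment of invertible $k\times k$ contractions whose endpoints differ by a rank-one matrix, $\Psi$ attains its maximum at an endpoint.*

We use a standard criterion [17]: a $C^2$ function with nowhere vanishing gradient on an open convex set is quasiconvex if and only if its Hessian is positive semidefinite on the hyperplane orthogonal to the gradient, at every point. Apply it to $\Psi$ as a function of one column of $G$, on the open convex set where $\|G\|<1$ and $\det G$ has a given sign. By orthogonal invariance and continuity, (Q) is equivalent to the following.

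**(Q′)** *If $G$ is invertible, $\|G\|<1$, and $u\mapsto\Psi(G+uab^\top)$ has zero derivative at $0$, then its second derivative there is nonnegative.*

**Theorem 2** *Let $R\ge3$, and let $h$ be $C^2$ on $(0,1]$ with $h'>0$. If (Q) holds and $\inf\varphi>0$, then $\varphi$ is nondecreasing and every minimizer of $J_h$ satisfies*
$$\sum_{r<r'}N_{rr'}^2\le4\,\frac{\varphi(1)}{\varphi(0+)}\,S,$$
*so $J_h$ is safe. In every other case $J_h$ is unsafe. In particular, every safe $J_h$ satisfies $\frac12\varphi(0+)J_{\rm vol}\le J_h\le\frac12\varphi(1)J_{\rm vol}$.*

**Proof** *Step 1: (Q) makes $\varphi$ nondecreasing.* Let $1>a>b>0$. Consider the block $\begin{pmatrix}a&u\\0&b\end{pmatrix}$, completed by diagonal entries $1/2$. Its singular values are $a\rho$ and $b/\rho$, where $\rho$ is even in $u$ and increases continuously from $1$ with $|u|$. Condition (Q) on $[-u,u]$ gives $h(a\rho)+h(b/\rho)\ge h(a)+h(b)$. Letting $\rho\downarrow1$ yields $\varphi(a)\ge\varphi(b)$. Integrating $h'=\varphi/s$ gives the comparison with $J_{\rm vol}$.

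*Step 2: the two conditions suffice.* Here $h(0)=-\infty$, so a minimizer has invertible $G$. The matrix $H=Z\,\nabla\Psi(G)^\top$ does not depend on the choice of $Z$, and its rows equal a vector $b_r$ on each cluster $A_r$.

Fix $r<r'$, and let $M=n_r+n_{r'}$. For a nonempty proper subset $T$ of $A_r\cup A_{r'}$, of volume $t$, put
$$z_T=\frac{\mathbf 1_T-(t/M)\mathbf 1_{A_r\cup A_{r'}}}{\sqrt{t(M-t)/M}},\qquad v_T=X^\top Dz_T .$$
Choose $Z$ with last column $z_{A_r}$. Its other columns are then constant on $A_r\cup A_{r'}$. Replacing the pair by $T$ and its complement changes only the last column of $G$, from $v=v_{A_r}$ to $v_T$.

Let $y$ be the last column of $\nabla\Psi(G)$. Then $\sigma=\langle y,v\rangle$ is a diagonal entry of $\nabla\Psi(G)^\top G$, a symmetric matrix with eigenvalues $\varphi(s_i)$. Thus $\sigma\ge\varphi(0+)$.

We claim that $\langle y,v_T\rangle\le\sigma$. If all matrices on the segment from $v$ to $v_T$ are invertible, optimality and (Q) show that $\Psi$ is maximal at $v$. Its derivative in the direction $v_T-v$ is then nonpositive, as claimed. Otherwise, stop the segment just before its first singular matrix, where $\Psi$ tends to $-\infty$, and argue in the same way.

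We have $b_r-b_{r'}=y\sqrt{M/(n_rn_{r'})}$. Let $f_p$ be $\langle b_r-b_{r'},x_p\rangle/\sigma$ minus its mean on $A_r\cup A_{r'}$. Then
$$\sum_Td_pf_p=\frac{\langle y,v_T\rangle}{\sigma}\sqrt{\frac{t(M-t)}{n_rn_{r'}}},$$
so Lemma 1 applies with $\varepsilon=0$. Multiply its conclusion by $\sigma$ and sum over pairs. With $\Lambda=\operatorname{diag}(\lambda_2,\dots,\lambda_R)$, we obtain
$$\frac{\varphi(0+)}4\sum_{r<r'}N_{rr'}^2\le\operatorname{tr}(H^\top LX)=\operatorname{tr}\big(\nabla\Psi(G)G^\top\Lambda\big)\le\varphi(1)S.$$

*Step 3: (Q) is necessary.* Suppose that (Q′) fails at $G,a,b$, with $\|b\|=1$ and second derivative $-q<0$. We build a model whose optimum must split an atom.

The vector $w=\nabla\Psi(G)^\top a$ is nonzero and orthogonal to $b$. Choose an $R\times k$ matrix $Z$, with orthonormal columns orthogonal to $\mathbf 1$ and with rows $z_r$, such that
$$Zb=(1,-1,0,\dots,0)^\top/\sqrt2,\qquad Zw=c\,(R-2,R-2,-2,\dots,-2)^\top\ \text{ for some }c>0.$$
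Put $\mu_r=Gz_r$ and $\xi=(\mu_1+\mu_2)/2+\rho a$, where $\rho$ will be large. The model has the following atoms:

- a light atom of mass $2m$ at $\xi$;
- for $r=1,2$, a heavy atom of mass $1-m$ at $(\mu_r-m\xi)/(1-m)$;
- for $r\ge3$, a heavy atom of mass one at $\mu_r$.

For fixed $\rho$, we have $\Sigma\to GG^\top\prec I$ as $m\to0$, so this is a model for small $m$. Let $\pi_0$ put heavy atom $r$ in cluster $r$ and share the light atom equally between clusters 1 and 2. Its clusters have mass one and means $\mu_r$, so its matrix is $G$. There are three kinds of integral partition, up to relabeling.

First, the heavy atoms may be separated, with the light atom in cluster 1 or 2. Shifting mass $u$ of the light atom from cluster 2 to cluster 1 changes only $v=Gb$, which becomes $(v+\sqrt2\,u\rho a)/\sqrt{1-u^2}$. With $\sigma=\langle\nabla\Psi(G)b,v\rangle$, the change in $\Psi$ is
$$u^2(\sigma/2-q\rho^2)+o(u^2).$$
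At $u=\pm m$ this is negative, for large $\rho$ and then small $m$.

Second, the heavy atoms may be separated, with the light atom in a cluster $r\ge3$. Near $\pi_0$, $\Psi$ is a differentiable function of the cluster masses and of the weighted sums of positions in the clusters. Its change is
$$m\big(\langle\nabla\Psi(G)(2z_r-z_1-z_2),\xi\rangle+c_r\big)+o(m),$$
where $c_r$ accounts for the masses and does not depend on $\rho$. The coefficient of $\rho$ in the bracket is $\langle w,2z_r-z_1-z_2\rangle=-2cR$. So this change too is negative, for large $\rho$ and then small $m$.

Third, two heavy atoms may share a cluster. As $m\to0$, $B$ then tends to a singular matrix that is $\preceq GG^\top$, where the value of $\Psi$ is strictly less than $\Psi(G)$.

Thus $\pi_0$ beats every integral partition, and Lemma 2(a) applies.

*Step 4: given (Q), $\inf\varphi>0$ is necessary.* By Step 1, we may suppose that $\varphi(0+)=0$. Place atoms of mass one at the vertices $\xi_1,\dots,\xi_R$ of a simplex in $\mathbb R^k$, and a bridge of mass $\tau$ between $\xi_1$ and $\xi_2$. Apply an affine map that makes the mean zero, makes $\Sigma=I$, and makes $\xi_R-\xi_1$ parallel to the last axis. Then multiply the last coordinate by $\delta\in(0,1)$.

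The first $k-1$ coordinates now take exactly $R$ values. Let $\pi_*$ be the partition by these values: it merges atoms $1$ and $R$, and isolates the bridge and the other atoms. Its cluster means are affinely independent, and its within-cluster scatter lies along the last axis. Its cosines are therefore $(1,\dots,1,\theta\delta)$, for some $\theta\in(0,1]$ that does not depend on $\delta$.

Every fractional partition has $s_k\le\delta$. An optimal one consequently satisfies
$$\sum_{i<k}\big(h(1)-h(s_i)\big)\le h(\delta)-h(\theta\delta)\le\varphi(\delta)\log(1/\theta).$$
As $\delta\to0$ this forces $\operatorname{tr}B\to k-1$, so the within-cluster scatter of the first $k-1$ coordinates tends to zero. By compactness, all optimal fractional partitions approach $\pi_*$, up to relabeling. Lemma 2(b) applies. ∎

The Frobenius, Procrustes and geodesic costs have $h(s)=s^2$, $s$ and $-\arccos^2s$. In each case $\varphi(0+)=0$, so they are unsafe. The same holds for the regularized determinant, $h(s)=\log(s^2+\epsilon)$ with $\epsilon>0$. The sum of squared tangents, $h(s)=-s^{-2}$, is unsafe because $\varphi$ decreases. More generally, in the family $h(s)=(s^p-1)/p$, only the limit $p=0$ is safe.

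A limited amount of the Frobenius cost can nevertheless be mixed in.

**Corollary 1** *For $R\ge3$ and $c\ge0$, the cost $J_{\rm vol}+cJ$ is safe if $c\le1$ and unsafe if $c>1$.*

**Proof** Here $\varphi(s)=2+2cs^2$, so only (Q′) is in question. Let $\|b\|=1$, $v=Gb$ and $\mu=b^\top G^{-1}a$. Then
$$\Psi(G+uab^\top)=2\log|1+u\mu|+c\|v+ua\|^2+\text{const}.$$
The derivative at $0$ vanishes when $\mu=-c\langle v,a\rangle$. The second derivative is then $2c(\|a\|^2-c\langle v,a\rangle^2)$, which is nonnegative for $c\le1$ because $\|v\|<1$.

For $c>1$, choose $x<1$ with $cx^2>1$. Take the block $\begin{pmatrix}\epsilon&x\\0&\epsilon\end{pmatrix}$, completed as in Step 1, with $b=(0,1)$ and $a=(1,-c\epsilon x/(1+c\epsilon^2))$. The derivative vanishes, and the second derivative tends to $2c(1-cx^2)<0$ as $\epsilon\to0$. ∎

### 5.2 Norms of the difference of projectors

The nonzero singular values of $UU^\top-\Pi_0$ are the nonzero sines of the principal angles, each repeated twice. A unitarily invariant norm, given by a symmetric gauge function that does not depend on $P$, therefore defines a cost $\nu(\sqrt{1-s_1^2},\dots,\sqrt{1-s_k^2})$, where $\nu$ is a symmetric gauge function on $\mathbb R^k$.

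**Theorem 3** *For every $R\ge3$, every such cost is unsafe.*

**Proof** Among the minimizers of the cost on the face $\{s_k=0\}$, let $s^*$ have the least sum of coordinates.

Suppose first that $s^*$ has $k'\ge1$ nonzero coordinates. Since $k'\le R-2$, we can place $R-1$ distinct atoms of mass one that affinely span $\mathbb R^{k'}$, and a bridge at a new position. After an affine map, the mean is zero and $\Sigma=\operatorname{diag}(s^*)^2$. Because $B\preceq\Sigma$, the cosines of any fractional partition are at most $s^*$, in sorted order. By the choice of $s^*$, the partition is optimal only if they equal $s^*$. The within-cluster scatter then vanishes, so each of the $R$ atoms is a cluster. Lemma 2(b) applies.

Suppose now that $s^*=0$. Then $\nu(1,\dots,1)=\nu(0,\dots,0,1)$. By monotonicity $\nu$ is a multiple of the maximum norm, and the optimal partitions are those that maximize $s_k$.

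Take $R+1$ atoms of mass one, grouped as $A_1=\{\alpha,\beta\}$ and singletons $A_2,\dots,A_R$. Let $y,w,f_2,\dots,f_{k-1}$ be an orthonormal basis of the centered functions that are constant on these groups, chosen so that $y$ takes $R$ distinct values. Put $f_1=(\mathbf 1_\alpha-\mathbf 1_\beta)/\sqrt2$, and give the atoms the coordinates $(f_1,\dots,f_{k-1},\delta y)$. For a fractional partition, let $\mathcal P$ replace a function by its cluster means, with the norm weighted by cluster masses. The cosines are the singular values of $(\mathcal Pf_1,\dots,\mathcal Pf_{k-1},\delta\,\mathcal Py)$.

The partition $(A_r)$ has $\mathcal Pf_1=0$, and so $s_k=0$. Every other integral partition has a cluster on which $y$ is not constant. It therefore has $s_k\le\delta\|\mathcal Py\|\le c\delta$, for a constant $c<1$.

Now start from $(A_r)$. For each $r\ge2$, move mass $\epsilon|w(A_r)|$ into $A_r$, taking it from $\alpha$ if $w(A_r)>0$ and from $\beta$ otherwise. As $\epsilon\to0$,
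$$\mathcal Pf_1/\epsilon\to w/\sqrt2,\qquad \mathcal Pf_i\to f_i\ \ (i\ge2),\qquad \mathcal Py\to y.$$
For a small fixed $\epsilon$, the $\mathcal Pf_i$ are thus independent, and $\mathcal Py$ lies at a distance greater than $c$ from their span. As $\delta\to0$, the ratio $s_k/\delta$ tends to this distance. For small $\delta$, this fractional partition beats every integral one, and Lemma 2(a) applies. ∎

## 6 Learning the similarity matrix

Bach and Jordan learn $W$ by minimizing their cost for a known partition. This relies on an error bound in the metric
$$d(e,f)=R-\sum_{r,r'}\frac{(e_r^\top f_{r'})^2}{(e_r^\top e_r)(f_{r'}^\top f_{r'})},$$
and on an approximation by the power method. Both have counterparts for the volume cost. Part (a) below adapts their Theorem 2.

**Proposition 1** *(a) If $\hat e$ minimizes $J_{\rm vol}(W,\cdot)$, then $d(e,\hat e)\le4\eta J_{\rm vol}(W,e)$ for every $R$-way partition $e$.*

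*(b) Let $W$ be positive definite, let $M=D^{-1/2}WD^{-1/2}$, and let $V$ be an orthonormal basis of the range of $\Pi_0$. Let $F_q$ be the volume cost computed with the range of $M^qV$ in place of that of $U$. Then $F_q$ is nondecreasing in $q\ge0$ and at most $J_{\rm vol}(W,e)$. It converges to this value if the value is finite and $\lambda_R<\lambda_{R+1}$.*

**Proof** (a) Since $1-s^2\le-\log s^2$, we have $J\le J_{\rm vol}$. The triangle inequality gives
$$\tfrac12\|\Pi_0(e)-\Pi_0(\hat e)\|_F^2\le2J(W,e)+2J(W,\hat e)\le4J_{\rm vol}(W,e).$$
The left side equals $\sum_r\min_g(e_r-g)^\top D(e_r-g)/(e_r^\top De_r)$, where $g$ ranges over vectors that are constant on the clusters of $\hat e$. Replacing $D$ by $I$ gives $d(e,\hat e)$ and increases each ratio by a factor of at most $\eta$.

(b) Put $\psi(q)=\log\det(V^\top M^qV)$, so that $F_q=\psi(2q)-2\psi(q)$. By the Cauchy–Binet formula, $e^{\psi(q)}=\sum_Iw_Im_I^q$. Here $I$ ranges over sets of $R$ eigenvectors of $M$, the number $m_I$ is the product of their eigenvalues, and $w_I\ge0$. Hence $\psi$ is convex and $F_q'=2\psi'(2q)-2\psi'(q)\ge0$. The set formed by the columns of $U$ has maximal $m_I$ and weight $e^{-J_{\rm vol}}$. If this weight is positive, $F_q$ tends to minus the logarithm of the total weight of the sets with maximal $m_I$. When $\lambda_R<\lambda_{R+1}$, there is only one such set. ∎

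## 7 Conclusion

We have compared subspace distances by the normalized cuts of their minimizers. The volume cost satisfies a Cheeger inequality on every graph, because a determinant is affine along the rank-one changes that come from redividing two clusters, and because it weighs relative changes in all cosines equally. For $R\ge3$, a smooth additive cost is safe exactly when it keeps a weak form of both properties, and no unitarily invariant norm of the difference of projectors is safe.

These are worst-case statements. Our counterexamples are large weighted graphs with very small eigengaps, and we have not compared the costs on data. We also do not know whether the factor of order $R$ in the bound on $C$ in Theorem 1 is necessary for this rounding, or how to extend Theorem 2 to all non-additive costs.
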